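# A Convergence Threshold for Matrix Splitting in Nonconvex Composite Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Splitting Method (MSM) of Yuan, Zheng and Ghanem minimizes a quadratic plus a separable function. Its steps are known to vanish even when the separable function is nonconvex. We ask whether this structure also makes the iterates converge, without a Kurdyka–Łojasiewicz assumption. The answer changes between rank one and rank two. If the Hessian of the quadratic is diagonal plus rank one, every bounded MSM sequence converges, whatever the separable function. For least squares with two rows, convergence can fail. We then construct a coercive $C^\infty$ problem in seven variables whose stationary points are all global minimizers, and on which MSM fails to converge from almost every initial point. The construction realizes any continuum as a cluster set, and it gives a smooth symmetric Hopfield network with an open set of nonconvergent trajectories.

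## 1. Introduction

This paper concerns the iterates that matrix splitting produces for the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)\triangleq \tfrac12\mathbf x^T\mathbf A\mathbf x+\mathbf b^T\mathbf x+h(\mathbf x),\qquad h(\mathbf x)=\sum_{i=1}^n h_i(x_i),\tag{1}$$

where $\mathbf A$ is symmetric positive semidefinite and each $h_i:\mathbb R\to(-\infty,\infty]$ is proper but possibly nonconvex.

MSM [1, 2] solves one scalar problem per coordinate in each sweep. Theorem 4 of [1] calls it globally convergent whenever these scalar problems are solved exactly. The proof gives vanishing steps and residuals, but it does not show that the sequence has a limit. We ask for which matrices a limit is guaranteed for every $h$.

The usual route to a limit is the Kurdyka–Łojasiewicz inequality [3, 4]. It covers analytic and semialgebraic penalties, including $\ell_0$. For general smooth objectives, nonconvergence is known from Powell's example [5], from "Mexican hat" functions [3, 6], and from the convex examples of Bolte and Pauwels [7]. These examples do not settle the question for MSM, whose steps are damped and whose variables interact only bilinearly.

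Separable counterexamples are known in infinite dimensions, for semilinear heat equations [8] and for a nonlocal gradient flow studied by Park and Pego [9]. The latter work is the closest to our positive result. It proves convergence of a finite-dimensional, continuous-time flow coupled through a mean, using Sard's theorem and a gradient inequality (see also [10]). We borrow its idea of choosing a regular value.

Problem (1) is also the energy of a symmetric Hopfield network [11]. Forti and Tesi [12] proved that such networks converge when the activations are analytic. We know of no earlier proof or counterexample for arbitrary smooth activations.

**Contributions.** **(a)** Bounded MSM sequences converge for every $h$ when $\mathbf A$ is diagonal plus rank one, and this is false for rank two (Theorems 1 and 2). **(b)** On one smooth problem in $\mathbb R^7$, MSM fails to converge from almost every initial point, for all parameters admitted by Theorem 4 of [1] (Theorem 3). **(c)** Any continuum occurs as a cluster set, and analyticity cannot be weakened to smoothness in the theorem of Forti and Tesi (Section 4).

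**Notation.** Vectors and matrices are boldface. We write $\mathbf A=\mathbf L+\mathbf D+\mathbf L^T$, with $\mathbf D$ diagonal and $\mathbf L$ strictly lower triangular. We set $f^k\triangleq f(\mathbf x^k)$ and $\mathbf d^k\triangleq\mathbf x^{k+1}-\mathbf x^k$, and $\Omega$ is the set of cluster points of $\{\mathbf x^k\}$. A continuum is a nonempty compact connected set. The positive constants $c$ and $K$ may change from line to line.

## 2. The Convergence Threshold

MSM has parameters $\omega\in(0,2)$ and $\theta\ge0$. Throughout, we impose the condition of [1, Theorem 4]:

$$\delta_i\triangleq\big(\theta+(1-\omega)A_{ii}\big)/\omega>0\quad\text{for all }i,\qquad \delta\triangleq\min_i\delta_i .$$

The splitting is $\mathbf A=\mathbf B+\mathbf C$ with $\mathbf C=\mathbf L^T-\operatorname{diag}(\delta_i)$. Starting from $\mathbf x^0\in\operatorname{dom}h$, the triangle proximal step $\mathbf x^{k+1}\in\mathcal T(\mathbf x^k)$ computes, for $i=1,\dots,n$,

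$$x_i^{k+1}\in\arg\min_t\ f(x_1^{k+1},\dots,x_{i-1}^{k+1},t,x_{i+1}^k,\dots,x_n^k)+\tfrac{\delta_i}{2}(t-x_i^k)^2.\tag{2}$$

Ties may be broken arbitrarily. The objective in (2) is $\phi_i(t)\triangleq h_i(t)+\frac12(A_{ii}+\delta_i)t^2$ plus an affine function. Our proofs hold for arbitrary $\delta_i>0$. We first collect some standard facts.

**Lemma 1.** *Let $\{\mathbf x^k\}$ be a bounded MSM sequence. After discarding $\mathbf x^0$, we may assume that every $\phi_i$ is closed and convex. Then*

$$f^{k+1}\le f^k-\tfrac\delta2\|\mathbf d^k\|^2,\qquad \mathbf g^{k+1}\triangleq\mathbf C\mathbf d^k\in\partial f(\mathbf x^{k+1}).\tag{3}$$

*Moreover, $\mathbf d^k\to\mathbf 0$, the set $\Omega$ is a continuum, and every $\mathbf p\in\Omega$ satisfies $\mathbf 0\in\partial f(\mathbf p)$ and $f(\mathbf p)=\lim f^k$.*

*Proof.* By (2), an affine minorant of $\phi_i$ touches it at $x_i^{k+1}$. Replacing $\phi_i$ by its closed convex envelope therefore preserves (2). Comparison with $t=x_i^k$ gives the inequality in (3), and the optimality condition gives the inclusion.

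Since $f$ is bounded below on bounded sets, $\mathbf d^k\to\mathbf 0$. A bounded sequence with vanishing steps has a connected cluster set [13]. The last two claims follow from closedness of $\partial\phi_i$, lower semicontinuity and the subgradient inequality. ∎

### 2.1. Convergence under Rank-One Coupling

Let $\mathbf A$ be a diagonal matrix plus $\tau\mathbf a\mathbf a^T$, with $\tau$ of either sign. A coordinate with $\tau a_i=0$ evolves on its own, and can be treated as a problem with $n=\tau=a_1=1$. After rescaling the other coordinates, it suffices to consider

$$f(\mathbf x)=\tfrac\tau2\Big(\sum_i x_i\Big)^2+\sum_i\tilde h_i(x_i),\qquad\tau\ne0,$$

where $\tilde h_i(t)+\frac12(\delta_i+\tau)t^2$ is closed and convex. Define

$$\lambda^k\triangleq-\tau\sum_i x_i^k,\qquad \mu_i^k\triangleq g_i^k+\lambda^k\in\partial\tilde h_i(x_i^k).$$

**Lemma 2.** *If $\{\mathbf x^k\}$ is bounded, then $\{\lambda^k\}$ converges.*

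*Proof.* Suppose it does not.

(i) *A regular level.* Choose $\beta$ so that every $\Phi_i(t)=\tilde h_i(t)+\frac\beta2t^2$ is strongly convex. The functions $X_i=(\Phi_i^*)'$ and $M_i(u)=u-\beta X_i(u)$ are Lipschitz, and $(X_i(u),M_i(u))$ parametrizes the graph of $\partial\tilde h_i$.

A Lipschitz function maps the set where its derivative is zero or undefined to a null set [14]. We can therefore choose $\bar\lambda\in(\liminf\lambda^k,\limsup\lambda^k)$ such that each $M_i$ has a nonzero derivative at every point of $M_i^{-1}(\bar\lambda)$.

There are infinitely many crossing times $k$ with $\lambda^{k-1}\le\bar\lambda<\lambda^k$. Keep a subsequence of them along which $\mathbf x^k\to\mathbf p$. Then $\bar\lambda=-\tau\sum_jp_j\in\partial\tilde h_i(p_i)$. By translating and absorbing affine terms into the $\tilde h_i$, we may assume that $\mathbf p=\mathbf 0$, $\bar\lambda=0$ and $\tilde h_i(0)=0$. Lemma 1 gives $f^k\downarrow0$.

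(ii) *An approximate gradient inequality.* Let $m_i=X_i'(0)/M_i'(0)$. As $(t,\mu)=(X_i(u),M_i(u))\to(0,0)$, we have

$$t=m_i\mu+o(|\mu|),\qquad \tilde h_i(t)=ut-\int_0^uX_i-\tfrac\beta2t^2=\tfrac12t\mu+o(\mu^2).\tag{4}$$

Hence, at iterates where $\mathbf x$ and $\mathbf g$ are small,

$$f=\tfrac12\sum_i m_ig_i^2+\tfrac\lambda2\sum_i m_ig_i+o(\|\boldsymbol\mu\|^2),$$

$$\Big(1+\tau\sum_i m_i\Big)\lambda+\tau\sum_i m_ig_i=o(\|\boldsymbol\mu\|).$$

If $1+\tau\sum m_i=0$, then $\sum m_ig_i=o(\|\boldsymbol\mu\|)$. Otherwise $\lambda=O(\|\mathbf g\|)+o(\|\boldsymbol\mu\|)$. In both cases $f\le K\|\mathbf g\|^2+o(\|\boldsymbol\mu\|^2)$.

Also $\|\boldsymbol\mu\|\le K(\|\mathbf g\|+\|\mathbf x\|)$. So there is a constant $K_1$ with the following property: for every $\epsilon>0$ there is $\varrho>0$ such that

$$f^j\le K_1\|\mathbf d^{j-1}\|^2+\epsilon\|\mathbf x^j\|^2\quad\text{whenever }\|\mathbf x^j\|,\|\mathbf d^{j-1}\|\le\varrho.\tag{5}$$

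(iii) *Backward induction.* At the retained crossing times, $|\lambda^k|\le K\|\mathbf d^{k-1}\|$, so $\|\boldsymbol\mu^k\|\le K\|\mathbf d^{k-1}\|$. By (4) and (3), all sufficiently late ones satisfy $\|\mathbf x^{k-1}\|\le K_2\sqrt{f^{k-1}}$ for a fixed $K_2$. Put

$$Q=\max\Big\{K_2,\ \big(\sqrt{2K_1+\delta/2}-\sqrt{2K_1}\big)^{-1}\Big\},\qquad\epsilon=\frac1{2Q^2}.$$

Call $j$ good if $\|\mathbf x^j\|\le Q\sqrt{f^j}$. If $j$ is good and large, then (5) applies and gives $f^j\le2K_1\|\mathbf d^{j-1}\|^2$. Together with (3), this yields

$$\|\mathbf d^{j-1}\|\le Q\big(\sqrt{f^{j-1}}-\sqrt{f^j}\big),$$

so $j-1$ is good. Infinitely many indices are good, so all large indices are good. Thus $\mathbf x^j\to\mathbf 0$, a contradiction. ∎

It remains to exclude motion that leaves $\lambda$ unchanged.

**Theorem 1.** (Convergence for Rank One) *If $\mathbf A$ is a diagonal matrix plus a symmetric matrix of rank at most one, then every bounded MSM sequence converges, for every $h$ and $\mathbf b$.*

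*Proof.* Let $\bar\lambda=\lim\lambda^k$, and let the interval $J_i$ be the projection of $\Omega$ on coordinate $i$. Then $\bar\lambda\in\partial\tilde h_i(t)$ for all $t\in J_i$. If $J_i$ has interior, convexity of $\tilde h_i(t)+\frac12(\delta_i+\tau)t^2$ shows that $\partial\tilde h_i=\{\bar\lambda\}$ there and that $\delta_i+\tau\ge0$.

Suppose that $\Omega$ is not a point. Choose $\mathbf p\in\Omega$ to maximize the size of $I=\{i:p_i\in\operatorname{int}J_i\}$. Take a closed ball $\mathcal N$ around $\mathbf p$, so small that $\Omega\not\subset\mathcal N$ and $x_i\in\operatorname{int}J_i$ for all $\mathbf x\in\mathcal N$ and $i\in I$. By maximality, the remaining coordinates of any point of $\Omega\cap\mathcal N$ are endpoints of their intervals. After shrinking $\mathcal N$, they equal those of $\mathbf p$.

Follow the sequence from times at which it approaches $\mathbf p$ until just before it leaves $\mathcal N$. A subsequence of the final points tends to some $\mathbf p'\in\Omega\cap\partial\mathcal N$. Along these stretches, $(\mathbf C\mathbf d^k)_i=\bar\lambda-\lambda^{k+1}$ for every $i\in I$.

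Let $\mathbf e=\mathbf p'-\mathbf p\ne\mathbf 0$. Summing over the stretches shows that $(\mathbf C\mathbf e)_i$ is the same for all $i\in I$. Since $\mathbf e$ is supported on $I$ and $\sum e_i=0$, we obtain

$$0=\mathbf e^T\mathbf C\mathbf e=\tau\sum_{i<j}e_ie_j-\sum_i\delta_ie_i^2=-\sum_{i\in I}\big(\delta_i+\tfrac\tau2\big)e_i^2<0,$$

a contradiction. ∎

### 2.2. Nonconvergence under Rank-Two Coupling

We now take $f(\mathbf x)=\frac12\|\mathbf R\mathbf x\|^2+h(\mathbf x)$ with

$$\mathbf R=\begin{pmatrix}1&1&1&1&0&0\\-3&-1&1&3&1&-1\end{pmatrix}.$$

The first four variables, denoted $\mathbf y$, will have a valley of minimizers. The difference $p=x_5-x_6$ will tilt this valley by an amount proportional to $p^3$. Set

$$\mathbf a=(-3,-1,1,3),\quad\boldsymbol\alpha=(1,-\tfrac12,-\tfrac12,1),\quad\boldsymbol\beta=(-1,3,-3,1),\quad\mathbf Y(t)=t\boldsymbol\alpha+t^3\boldsymbol\beta.$$

Direct expansion gives

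$$\sum_iY_i(s+a_i\lambda)=s+48\lambda^3,\qquad\sum_ia_iY_i(s+a_i\lambda)=17\lambda+144s\lambda^2.\tag{6}$$

For $i\le4$, define $h_i'=-Y_i^{-1}$ near $0$. Extend $h_i$ to a smooth coercive function with $h_i''\ge-\frac32$, so that the subproblems (2) are strongly convex. Let $\mathcal T_p$ be the sweep over $\mathbf y$ with $p$ held fixed. It is smooth in $(\mathbf y,p)$.

**Lemma 3.** *There is a sequence $\{p_k\}$ of bounded variation such that the orbit $\mathbf y^{k+1}=\mathcal T_{p_k}(\mathbf y^k)$, $\mathbf y^0=\mathbf 0$, is bounded and nonconvergent, while $\{\mathbf a^T\mathbf y^k\}$ has bounded variation.*

*Proof.* (i) *Linearization.* By (6), each $\mathbf Y(s)$ with $s$ small is a fixed point of $\mathcal T_0$. The Hessian in $\mathbf y$ at the origin is $\mathbf H=\mathbf 1\mathbf 1^T+\mathbf a\mathbf a^T+\operatorname{diag}(-1,2,2,-1)$. At $(u_1-v_1,u_2-v_2,u_2+v_2,u_1+v_1)$ its quadratic form equals

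$$2(u_1+2u_2)^2+34v_1^2+24v_1v_2+8v_2^2.$$

Thus $\mathbf H\succeq0$, with kernel spanned by $\boldsymbol\alpha$.

Let $\mathbf B_0$ be the lower triangle of $\mathbf H$, diagonal included, plus $\operatorname{diag}(\delta_i)$. The derivative of $\mathcal T_0$ at the origin is $\mathbf J=\mathbf I-\mathbf B_0^{-1}\mathbf H$. The matrix $\mathbf M=\mathbf B_0+\mathbf B_0^T-\mathbf H$ is diagonal and positive definite. Hence $\boldsymbol\alpha^T\mathbf B_0\boldsymbol\alpha>0$, and

$$\|\mathbf J\mathbf w\|_{\mathbf H}^2=\|\mathbf w\|_{\mathbf H}^2-\|\mathbf w-\mathbf J\mathbf w\|_{\mathbf M}^2.$$

So $\mathbf J$ is a strict contraction, in the norm $\|\cdot\|_{\mathbf H}$, on the invariant hyperplane $\mathcal W=\{\mathbf w:\boldsymbol\alpha^T\mathbf B_0\mathbf w=0\}$.

(ii) *One step.* Here $o(\cdot)$ refers to $(\mathbf y,p)\to\mathbf 0$. Put $s=\sum y_i$ and $\lambda=\mathbf a^T\mathbf y+p$, and decompose the step as

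$$\mathbf d=\mathcal T_p(\mathbf y)-\mathbf y=\tau\mathbf Y'(s)+\mathbf w,\qquad\mathbf w\in\mathcal W.$$

The gradient $\mathbf g$ in $\mathbf y$ satisfies $\mathbf g=-(\mathbf B_0+o(1))\mathbf d$, and

$$y_i=Y_i(s+a_i\lambda-g_i)=Y_i(s+a_i\lambda)-(\alpha_i+o(1))g_i.$$

Substituting into (6) gives

$$48\lambda^3=\boldsymbol\alpha^T\mathbf g+o(\|\mathbf d\|),\qquad(16+o(1))\lambda=-p+O(\|\mathbf d\|).$$

Consequently, for a constant $c_0>0$,

$$\tau=(c_0+o(1))p^3+o(\|\mathbf w\|),\qquad\|\mathbf y-\mathbf Y(s)\|\le K(|p|+\|\mathbf w\|).\tag{7}$$

Mark the next state by $+$, and assume $|p^+|\le|p|$. The derivative of $\mathcal T_0$ at $\mathbf Y(s)$ fixes $\mathbf Y'(s)$. Linearizing there, we obtain

$$\mathbf d^+=\tau\mathbf Y'(s^+)+\mathbf J\mathbf w+o(\|\mathbf w\|)+O\big((|p|+\|\mathbf w\|)\|\mathbf d\|+|p^+-p|\big).$$

Now use (7) and $\sum Y_i'=1$. On a fixed bounded neighborhood $\mathcal N$ of the origin, and for some $\vartheta<1$,

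$$\|\mathbf w^+\|_{\mathbf H}\le\vartheta\|\mathbf w\|_{\mathbf H}+K(p^4+|p^+-p|),\tag{8}$$

$$s^+-s=\kappa p^3+O(\|\mathbf w\|),\qquad\kappa\in[c,K].\tag{9}$$

(iii) *Switching.* Fix small $\varrho,\epsilon>0$. In phase $j=0,1,\dots$, use $p=\epsilon(-\frac12)^j$ until $(-1)^js\ge\varrho$.

Suppose the states up to time $m$ lie in $\mathcal N$, and let $\Sigma=\sum_{k\le m}\|\mathbf w^k\|$. By (9), the sum of $|p_k|^3$ over any one phase, up to time $m$, is at most $K(1+\Sigma)$. Hence $\sum_{k\le m}p_k^4\le K\epsilon(1+\Sigma)$. Summing (8) gives $\Sigma\le K\epsilon(1+\Sigma)$, so $\Sigma\le K\epsilon$.

By (9), $|s_m|\le\varrho+K\epsilon$. By (7), $\|\mathbf y^{m+1}\|\le K(\varrho+\epsilon)$. The next state therefore lies in $\mathcal N$, and by induction these bounds hold for all $m$.

In particular, every phase ends, so $s_k$ does not converge. Finally, $\mathbf a^T\mathbf Y'(s)=0$ by (6). Thus $\sum|\mathbf a^T\mathbf d^k|=\sum|\mathbf a^T\mathbf w^k|<\infty$. ∎

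We now make MSM generate $\{p_k\}$ by itself.

**Theorem 2.** (Nonconvergence for Rank Two) *For every admissible $(\omega,\theta)$, there is a coercive separable $C^1$ function $h$ such that MSM on $\frac12\|\mathbf R\mathbf x\|^2+h(\mathbf x)$ has a bounded nonconvergent sequence. All subproblems have unique solutions.*

*Proof.* Take the sequences of Lemma 3 and put $e_k=\mathbf a^T\mathbf y^k$. Define

$$x_6^k=\sum_{j\ge k}\big(2^{-j}+|p_{j+1}-p_j|+|e_{j+1}-e_j|+|e_{j+2}-e_{j+1}|\big),\qquad x_5^k=x_6^k+p_k.$$

The optimality conditions for the last two coordinates are

$$\phi_5'(x_5^{k+1})=\delta_5x_5^k+x_6^k-e_{k+1},\qquad\phi_6'(x_6^{k+1})=\delta_6x_6^k+x_5^{k+1}+e_{k+1}.$$

By construction, both arguments and both right-hand sides are strictly decreasing convergent sequences. Piecewise linear interpolation therefore gives continuous, strictly increasing functions $\phi_5'$ and $\phi_6'$ that satisfy these conditions. Extend them to $\mathbb R$ with slope $2+\delta_i$.

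Then $h_i(t)=\phi_i(t)-\frac12(1+\delta_i)t^2$ is coercive for $i=5,6$, all subproblems are strictly convex, and $(\mathbf y^k,x_5^k,x_6^k)$ is an MSM sequence. ∎

## 3. Nonconvergence from Almost Every Initial Point

Theorem 2 fits $h$ to one orbit and one choice of parameters. We now give a single smooth problem on which nonconvergence is typical.

### 3.1. Constructing the Objective

A short chord of a strictly convex curve is located by its slope. We will force a chord to shrink while its slope oscillates, so that its position oscillates too. The nonlinear relations are imposed through gaps in Young's inequality, a device also used in lifted neural networks [15].

For a smooth function $\varphi$ with $\varphi(0)=0$ and $\varphi'\in[\frac12,\frac32]$, define

$$G_\varphi(s,u)\triangleq\int_0^s\varphi+\int_0^u\varphi^{-1}-su.$$

Its only nonseparable term is bilinear. With $\bar s=\varphi^{-1}(u)$, we have

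$$\partial_sG_\varphi=\varphi(s)-\varphi(\bar s),\qquad\partial_uG_\varphi=\bar s-s,\qquad\tfrac14(s-\bar s)^2\le G_\varphi\le\tfrac34(s-\bar s)^2.\tag{10}$$

Let $\Theta:\mathbb R\to[-1,1]$ be smooth, with each derivative bounded. Define

$$\sigma(s)=s+\tfrac12\big(\sqrt{1+s^2}-1\big),\qquad S(z)=\Theta(z^{-12}),$$

$$\psi(z)=\varepsilon\exp(-z^{-10}),\qquad\chi(z)=\sigma'(S(z))\psi(z),\qquad E(z)=z^2\psi(z)^4,$$

with $S(0)=\psi(0)=0$. Then $\sigma'\in(\frac12,\frac32)$ and $\sigma''>0$. The functions $\psi,\chi,E$ are smooth, and near $0$ each of their derivatives is $O(\exp(-\frac12z^{-10}))$. Fix $\varepsilon>0$ so small that $\psi,|\psi'|,|\chi'|,|E''|\le\frac1{10}$. Let $W\ge0$ be smooth and convex, with bounded $W''$, and zero exactly on $[-2,2]$.

Order the variables as $\mathbf x=(s,u,t,v,z,y,w)$. Put $r_1=t-s-y+z$ and $r_2=v-u-w+z$, and set

$$\begin{aligned}P&=G_\sigma(s,u)+G_\sigma(t,v)+G_{\mathrm{id}+\psi}(z,y)+G_{\mathrm{id}+\chi}(z,w)+\tfrac12r_1^2+\tfrac12r_2^2+W(s),\\ f&=P+E(z).\end{aligned}\tag{11}$$

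This has the form (1) with $\mathbf b=\mathbf 0$ and the positive definite matrix given by

$$\mathbf x^T\mathbf A\mathbf x=\|\mathbf x\|^2+r_1^2+r_2^2+(s-u)^2+(t-v)^2+(z-y)^2+(z-w)^2.$$

The function $f$ is $C^\infty$, nonnegative and coercive. Its Hessian is bounded and has diagonal entries at least $1$. Its zero set is the arc

$$\Gamma=\{z=y=w=0,\ \ s=t\in[-2,2],\ \ u=v=\sigma(s)\}.$$

Where $P=0$, the points $(s,u)$ and $(t,v)$ lie on the graph of $\sigma$ and differ by $(\psi(z),\chi(z))$. For small $z\ne0$, this forces $s$ to be close to $S(z)$.

### 3.2. Nonconvergence Analysis

Define $\bar s,\bar t,z_1,z_2$ by

$$u=\sigma(\bar s),\qquad v=\sigma(\bar t),\qquad y=z_1+\psi(z_1),\qquad w=z_2+\chi(z_2).$$

Let $\gamma$ be the norm of the gradient of $P$ in the six variables other than $z$. When no argument is shown, $\psi$, $\chi$ and $S$ are evaluated at $z$.

**Lemma 4.** *On each bounded set, the following hold with uniform constants:*

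*(a) $P\le K\gamma$.*

*(b) $\psi^2P\le K\gamma^2$ if $|s|\le2$.*

*(c) $z_2-z=a\psi\,(s-S)+O(\gamma+\psi^2)$ for some $a\in[c,K]$, and $z_1-z=O(\psi+\gamma)$.*

*Proof.* Write $r=r_2$, and let $\simeq$ denote equality up to $O(\gamma)$. By (10), the six derivatives are

$$\begin{aligned}&P_u=\bar s-s-r,\qquad P_v=\bar t-t+r,\qquad P_y=z_1-z-r_1,\qquad P_w=z_2-z-r,\\&P_t=\sigma(t)-\sigma(\bar t)+r_1,\qquad P_s=\sigma(s)-\sigma(\bar s)-r_1+W'(s).\end{aligned}$$

The first five give, for some $a_0\in[\frac12,\frac32]$,

$$\bar s-s\simeq t-\bar t\simeq z_2-z\simeq r,\qquad z_1-z\simeq r_1\simeq-a_0r.\tag{12}$$

Let $e=\bar t-s$, and write $\sigma(\bar t)-\sigma(s)=\sigma'(\xi)e$ with $\xi$ between $s$ and $\bar t$. The definitions of $r_1$ and $r_2$ yield

$$e\simeq\psi(z-a_0r)-(1+2a_0)r=\psi-a_1r,$$

$$\sigma'(\xi)e\simeq\chi(z+r)+2r+\sigma(s+r)-\sigma(s)=\sigma'(S)\psi+a_2r,$$

where $a_1,a_2\in[1,5]$ by the mean value theorem. Solving these two relations gives

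$$e\simeq\frac{a_2+a_1\sigma'(S)}{a_2+a_1\sigma'(\xi)}\psi=a_3\psi,\qquad r\simeq\frac{\sigma'(\xi)-\sigma'(S)}{a_2+a_1\sigma'(\xi)}\psi=a\psi\,(\xi-S),\tag{13}$$

with $a_3\in[\frac13,3]$ and $a\in[c,K]$. After moving $\xi$ by $O(\gamma)$, we may assume that $|\xi-s|\le3\psi<1$. Statement (c) now follows from (12).

Next, for some $a_4\in[c,K]$,

$$\begin{aligned}0\simeq P_s+P_t&\simeq W'(s)+\sigma(s+e+r)-\sigma(s+e)-\sigma(s+r)+\sigma(s)\\&\simeq W'(s)+a_4\psi^2(\xi-S).\end{aligned}$$

The last step uses (13) and the fact that the second difference equals $er$ times an average of $\sigma''$.

If $W'(s)\ne0$, then $|s|>2$, and $\xi-S$ has the same sign as $W'(s)$. The two terms therefore cannot cancel, so

$$|W'(s)|+\psi^2|\xi-S|\le K\gamma.$$

By (10), (12) and (13), we have $P\le K\psi^2(\xi-S)^2+K\gamma^2+W(s)$. Since $W(s)\le sW'(s)$, statements (a) and (b) follow. ∎

Let $\boldsymbol\zeta=(0,0,0,0,1,1,1)^T$. The derivative of $f$ in this direction depends only on $(z,y,w)$:

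$$\Xi\triangleq\boldsymbol\zeta^T\nabla f=\psi(z)-\psi(z_1)+\chi(z)-\chi(z_2)+E'(z).\tag{14}$$

Hence $|E'|\le K(\|\nabla f\|+\sqrt P)$. Since $E\le zE'$, Lemma 4(a) gives $f\le K\|\nabla f\|^{1/2}$ on bounded sets. In particular, all stationary points lie in $\Gamma$.

Every MSM sequence is bounded, by coercivity. From (3) and the bounded Hessian, $\|\nabla f(\mathbf x^k)\|\le K\|\mathbf d^k\|$. So $f^{k+1}\le f^k-c(f^k)^4$, which implies

$$f^k\le Kk^{-1/3}.\tag{15}$$

Because $\mathbf C$ is upper triangular, $\boldsymbol\zeta^T\mathbf C\mathbf x=-\delta_5z-(2+\delta_6)y-(2+\delta_7)w$. Thus $\ell(\mathbf x)\triangleq\boldsymbol\zeta^T\mathbf C\mathbf x/\boldsymbol\zeta^T\mathbf C\boldsymbol\zeta$ is a convex combination of $z,y,w$. By (3), $\ell^k=\ell(\mathbf x^k)$ obeys the exact recursion

$$\ell^{k+1}=\ell^k-\eta\,\Xi(\mathbf x^{k+1}),\qquad\eta=(4+\delta_5+\delta_6+\delta_7)^{-1}.\tag{16}$$

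By (10) and $\psi(z)\le|z|/10$, each $\nu\in\{z,y,w,z_1,z_2\}$ satisfies

$$|\nu-\ell|\le K(\psi+\sqrt f),\qquad|\nu|\le K(|\ell|+\sqrt f).\tag{17}$$

Note that $\ell^k\to0$, since $f^k\to0$. The next lemma shows that along a convergent sequence it must do so at a polynomial rate.

**Lemma 5.** *Let $\Theta=\sin$. If an MSM sequence converges, then $|\ell^k|\le k^{-1/7}$ for all large $k$.*

*Proof.* Let $s_*$ be the limit of the first coordinate. Suppose that $\varrho\triangleq|\ell^{k_0}|>k_0^{-1/7}$ for arbitrarily large $k_0$. Then $\varrho$ is arbitrarily small. The constants below do not depend on $k_0$. We treat the case $\ell^{k_0}>0$. The other case follows by reflecting the interval $I$ below and reversing the signs.

(i) *Almost all the energy is spent early.* For $k\ge k_0$, (3) and (15) give $\|\mathbf d^k\|+\sqrt{f^k}\le K\varrho^{7/6}$. The function $\Xi$ vanishes to infinite order at the origin. So (16) and (17) give

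$$|\ell^{k+1}-\ell^k|\le\varrho^{200}\quad\text{whenever }k\ge k_0\text{ and }|\ell^k|\le2\varrho.$$

The first time $k_1>k_0$ with $\ell^{k_1}\le\frac34\varrho$ is therefore at least $\varrho^{-198}$. By (15), $f^{k_1}\le K\varrho^{66}$.

(ii) *A barrier remains.* The derivative of the nonconstant periodic function $(s_*-\sin(\cdot))^2$ takes both signs. Hence there is an interval $I\subset[\varrho/4,\varrho/2]$ of length $c\varrho^{13}$ on which

$$(s_*-S)S'\ge c\varrho^{-13}.$$

On $I$, both factors have a fixed sign, with $|s_*-S|\ge c$ and $c\le\varrho^{13}|S'|\le K$. Since $\psi'/\psi=O(\varrho^{-11})$, the function $\psi$ stays within a factor $2$ of a constant $\psi_0$ on $I$. Moreover, on $I$,

$$\chi'=\sigma''(S)S'\psi+O(\varrho^{-11}\psi_0),\qquad\psi'=O(\varrho^{-11}\psi_0),\qquad E'=O(\psi_0^3).$$

Suppose that $k>k_1$ and that $\ell^k$ lies in the middle third of $I$. By (17), $z,z_1,z_2\in I$. Also, $s$ is close to $s_*$. Applying the mean value theorem to (14) and using Lemma 4(c), we obtain

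$$\Xi\le\varrho^{-13}\big(K\psi_0\gamma-c\psi_0^2\big)\le K\varrho^{-13}\gamma^2.$$

(iii) *The barrier cannot be crossed.* By (16) and (3), the steps after time $k_1$ that land in the middle third of $I$ decrease $\ell$ by a total of at most

$$K\varrho^{-13}\sum_{k>k_1}\|\nabla f(\mathbf x^k)\|^2\le K\varrho^{-13}f^{k_1}\le K\varrho^{53}.$$

However, $\ell^k\to0$. So $\ell^k$ must cross this middle third, of length $c\varrho^{13}$, in steps of size at most $\varrho^{200}$. For small $\varrho$ this is a contradiction. ∎

We now show that such fast decay is exceptional.

**Theorem 3.** (Nonconvergence Almost Everywhere) *Let $f$ be given by (11) with $\Theta=\sin$, and let $(\omega,\theta)$ be admissible. Every MSM sequence is bounded and satisfies $f^k\to\min f$. For Lebesgue-almost every $\mathbf x^0\in\mathbb R^7$, the sequence does not converge, and its cluster set is a nondegenerate arc of global minimizers.*

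*Proof.* By (15) and Lemma 1, $\Omega$ is a point or a subarc of $\Gamma$. It remains to show that the initial points of convergent sequences form a null set.

The update of coordinate $i$ is

$$x_i\mapsto(\phi_i')^{-1}\Big(\delta_ix_i-\sum_{j\ne i}A_{ij}x_j\Big),$$

where $\delta_i>0$ and $1\le\phi_i''\le K$. Hence $\mathcal T$ is a bi-Lipschitz bijection of $\mathbb R^7$. Let $\Lambda$ be its Lipschitz constant.

For $j\ge1$, let $\mathcal N_j$ be the closed set of all $\mathbf x$ such that, for every $k\ge0$, the last three coordinates of $\mathcal T^k(\mathbf x)$ are at most $(k+j)^{-1/8}$ in absolute value. By Lemma 5, (15) and (17), a convergent sequence has $\mathbf x^j\in\mathcal N_j$ for all large $j$.

For $\mathbf x\in\mathcal N_j$, summing (16) gives $\ell(\mathbf x)=\eta\sum_{k\ge1}\Xi(\mathcal T^k\mathbf x)$. On a cube $[-\epsilon,\epsilon]^3$ with $\epsilon\le1$, (14) gives $\|\nabla\Xi\|\le K\exp(-c\epsilon^{-10})$. For $\mathbf x,\mathbf x'\in\mathcal N_j$, it follows that

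$$|\ell(\mathbf x)-\ell(\mathbf x')|\le K\|\mathbf x-\mathbf x'\|\sum_{k\ge1}\Lambda^k\exp\big(-c(k+j)^{5/4}\big)\le\tfrac12\|\mathbf x-\mathbf x'\|,$$

provided that $j\ge j_0$ for a fixed $j_0$.

Since $\ell(\boldsymbol\zeta)=1>\frac12\|\boldsymbol\zeta\|$, each line parallel to $\boldsymbol\zeta$ meets $\mathcal N_j$ at most once. By Fubini's theorem, $\mathcal N_j$ is null. So is $\bigcup_{j\ge j_0}\mathcal T^{-j}(\mathcal N_j)$, and this set contains the initial point of every convergent sequence. ∎

The theorem includes the setting $\omega=1$, $\theta=0.01$ used in the experiments of [1].

## 4. Extensions

### 4.1. When the Cluster Set is Prescribed

Following [4], call $\{\mathbf x^k\}$ a descent sequence with constants $c_1,c_2>0$ if

$$f^{k+1}\le f^k-c_1\|\mathbf d^k\|^2,\qquad\|\nabla f(\mathbf x^{k+1})\|\le c_2\|\mathbf d^k\|.$$

This covers MSM in any coordinate order, and the proximal gradient method with a fixed step below $1/\|\mathbf A\|$.

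**Theorem 4.** (Arbitrary Cluster Sets) *For each $m\ge1$, there is a positive definite matrix $\mathbf A$ of order $6m+1$ with the following property. For every continuum $\mathcal Z\subset[-1,1]^m$, there is a coercive $C^\infty$ objective (1) such that, for all $c_1,c_2$, every descent sequence starting in a certain nonempty open set $\mathcal U=\mathcal U(c_1,c_2)$ has a cluster set that projects homeomorphically onto $\mathcal Z$.*

*Proof.* (i) *The objective.* Since $\mathcal Z$ is compact and connected, it contains a sequence whose steps tend to zero and whose tails are all dense. Join consecutive points in unit time with a fixed smooth step function. This gives a curve $(\Theta_1,\dots,\Theta_m)$ in $[-1,1]^m$ whose derivatives are bounded and whose cluster set at $+\infty$ is $\mathcal Z$.

Build $P_j$ from $\Theta_j$ as in (11), with only the variable $z$ shared, and set $f=\sum_jP_j+E(z)$. The matrix $\mathbf A$ does not depend on $\mathcal Z$. At a stationary point, every $P_j$ vanishes by Lemma 4(a). Then $\nabla P_j=\mathbf 0$, so $E'(z)=0$, $z=0$ and $f=0$.

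For small $z_0>0$, define

$$\mathcal U=\{\mathbf x:\ z>0,\ \ f(\mathbf x)<\psi(z)^3,\ \ f(\mathbf x)<E(z_0)\}.$$

This open set is nonempty. Indeed, setting $s_j=S_j(z)$ and making all gaps and all residuals $r_1$ vanish gives $f=O(\psi^4)$.

In $\mathcal U$ we have $z<z_0$. Also $\|\nabla f\|\le K\sqrt f$, because $f\ge0$ has a bounded Hessian. So Lemma 4(c) and (10) give

$$|s_j-S_j(z)|\le K\sqrt\psi\le1.\tag{18}$$

(ii) *Invariance.* Consider a step $\mathbf d$ from $\mathbf x\in\mathcal U$ to $\mathbf x^+$. It has $\|\mathbf d\|\le K\psi^{3/2}$. For small $z_0$, this implies $z^+>0$ and

$$|\psi(z^+)^3-\psi^3|\le Kz^{-11}\psi^3\|\mathbf d\|<\tfrac12\psi^3.\tag{19}$$

If $f(\mathbf x)\le\frac12\psi^3$, then $\mathbf x^+\in\mathcal U$ follows at once. Otherwise $\sum_jP_j\ge\frac14\psi^3$, and Lemma 4(b) gives $\|\nabla f(\mathbf x)\|\ge c\psi^{5/2}$. Therefore

$$f(\mathbf x)-f(\mathbf x^+)\ge c\|\nabla f(\mathbf x)\|\,\|\mathbf d\|\ge c\psi^{5/2}\|\mathbf d\|.$$

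For small $z_0$, this is at least the left side of (19). Again $\mathbf x^+\in\mathcal U$.

(iii) *The cluster set.* The sequence is bounded and its cluster points are stationary, so $z^k\to0^+$. Every sufficiently small positive number thus lies between two consecutive values of $z^k$. Between $z^k$ and $z^{k+1}$, each $S_j$ varies by at most $K(z^k)^{-13}\psi(z^k)^{3/2}$, which tends to zero.

By (18), the cluster set of $(s_1,\dots,s_m)$ is exactly $\mathcal Z$. On the zero set of $f$, these coordinates determine all the others continuously. ∎

### 4.2. When Time is Continuous

A Hopfield network is a system $\dot\xi_i=-\xi_i+\sum_jT_{ij}\varphi_j(\xi_j)$.

**Corollary 1.** *There is a Hopfield network with seven neurons, a symmetric matrix $\mathbf T$ with zero diagonal, and bounded $C^\infty$ activations with $\varphi_i'>0$, for which a nonempty open set of initial states gives bounded nonconvergent trajectories.*

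*Proof.* Take $m=1$ and $\mathcal Z=[-1,1]$ in Theorem 4. Let $\mathbf T=\mathbf D-\mathbf A$, and let $\varphi_i$ be the inverse of $t\mapsto A_{ii}t+h_i'(t)$. Then $\varphi_i'\in[c,1]$. In the variables $x_i=\varphi_i(\xi_i)$, the network reads $\dot{\mathbf x}=-\operatorname{diag}(\varphi_i')\nabla f$. Hence $\dot f\le-c\|\nabla f\|\,\|\dot{\mathbf x}\|$.

At a boundary point of $\mathcal U$ with $z>0$ and $f=\psi^3$, the estimates in part (ii) give $\frac{d}{dt}(f-\psi^3)<0$. Boundary points with $z=0$ are equilibria and cannot be reached in finite time. Since $f$ is nonincreasing, $\mathcal U$ is invariant.

Cluster points are equilibria, so $z\to0^+$. By (18), $s$ clusters on all of $[-1,1]$. Finally, $\mathcal U$ is bounded, so the activations can be made bounded by changing them outside a compact interval. ∎

### 4.3. When b is Generic

Theorem 3 shows that a random initial point does not restore convergence. A standard Sard-type argument shows that a random linear term does.

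**Proposition 1.** *Fix $\mathbf A$, $h$, $\omega$ and $\theta$. For almost every $\mathbf b$, all bounded MSM sequences converge.*

*Proof.* The convexification in Lemma 1 does not depend on $\mathbf b$. As in Lemma 2, the graph of $\partial h$ then has a Lipschitz parametrization $(\mathbf X(\mathbf u),\mathbf M(\mathbf u))$, $\mathbf u\in\mathbb R^n$. Stationary points correspond to solutions of $\mathbf A\mathbf X(\mathbf u)+\mathbf M(\mathbf u)=-\mathbf b$.

By the area formula [14], almost every value of a Lipschitz map $\mathbb R^n\to\mathbb R^n$ has at most countably many preimages. For such $\mathbf b$, the continuum $\Omega$ is countable, so it is a point. ∎

## 5. Conclusions and Future Work

Separability alone guarantees convergence of bounded MSM sequences under rank-one coupling, and the guarantee is lost at rank two. In seven variables, convergence can fail from almost every initial point, even for a smooth objective whose stationary points are all global minimizers. The oscillations are far too slow to observe numerically, and the examples do not affect semialgebraic penalties such as $\ell_0$. They show that a convergence theorem for general $\mathbf A$ and $\mathbf b$ needs a hypothesis on $h$ beyond smoothness.

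Two questions remain open. (i) Every $2\times2$ matrix is covered by Theorem 1, and Theorem 2 uses six variables, so the smallest dimension in which MSM can fail lies between three and six. (ii) Theorem 2 gives a single nonconvergent orbit, and we do not know the smallest coupling rank that permits failure on a set of positive measure.
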